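\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Apx}{\mathrm{ApxReg}}
\newcommand{\mas}{\mathrm{mas}}
\newcommand{\Ot}{\widetilde{O}}

\title{Small-loss bounds with partial information:\\ stochastic learning suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
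We ask when an online learner with partial information can have regret that scales with the loss $L^\star$ of the best comparator instead of the time horizon. We show that, in every feedback model where the learner sees her own loss, the answer for adaptive adversaries is the same as for i.i.d.\ data, up to logarithmic factors. If some algorithm has pseudo-regret $\sqrt{CL^\star}+C$ on i.i.d.\ outcomes, then regret $\Ot(\sqrt{CL^\star\log N}+C\log N)$ is attainable with high probability against an adaptive adversary and any $N$ experts. The overhead does not depend on the horizon or on the numbers of actions, outcomes and signals. The feedback model may also change in every round, in which case $CL^\star$ becomes $\sum_t C_t\ell^t_f$ for each expert $f$.

For evolving feedback graphs with independence numbers $\alpha_t$ we obtain a bound in terms of $\sum_t\alpha_t\ell_f^t$, answering a question of Lykouris, Sridharan and Tardos. For directed graphs we show that horizon-free bounds are governed by the largest acyclic subgraph. We also derive high-probability small-loss bounds for linear bandits and semi-bandits with expert advice, and for factored Markov decision processes with unknown transitions and adversarial losses. The results are information-theoretic.
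\end{abstract}

\section{Introduction}

An online learner repeatedly chooses an action, pays its loss, and is judged by her regret against the best comparator in hindsight. A \emph{small-loss} bound controls the regret in terms of the loss $L^\star$ of that comparator, so it stays small over arbitrarily many rounds as long as some comparator does well. With full information, exponential weights has regret $O(\sqrt{L^\star\log N}+\log N)$ against $N$ experts \cite{FS97}.

With partial information the learner has to explore, and she has to pay for exploration out of a budget that shrinks with $L^\star$. Small-loss bounds have therefore been obtained largely one feedback model at a time, and often only in expectation. Lykouris, Sridharan and Tardos \cite{LST18} looked for a general technique. They converted full-information algorithms into high-probability algorithms for feedback graphs and several related models, at the price of a rate $(L^\star)^{2/3}$. They also asked for a more modular guarantee, in which a round with poor feedback is charged only in proportion to the comparator's loss in that round.

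This paper gives a reduction that keeps the rate $\sqrt{L^\star}$, is modular in this sense, and applies to every feedback model in which the learner observes her own loss. Its black box is an algorithm for the \emph{stochastic} version of the problem. Since such an algorithm is clearly necessary, the reduction determines when small-loss bounds exist and how large they must be.

\subsection{Our contribution}

\paragraph{Our results.} We call a one-round feedback model a \emph{game}. Let $C(g)$ be, up to a constant factor, the least $C\ge1$ for which pseudo-regret $\sqrt{CL^\star}+C$ is attainable when the game $g$ is repeated with i.i.d.\ outcomes.
\begin{itemize}
\item Our main result (Theorem~\ref{thm:main}) concerns an arbitrary, adaptively chosen sequence of games $g_1,g_2,\dots$ and $N$ experts. With high probability, at all times and for every expert $f$,
\[
\Reg(f)=\Ot\Bigg(\sqrt{\log N\cdot\sum_t C(g_t)\,\ell^t_f}\;+\;\log N\cdot\max_t C(g_t)\Bigg).
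\]
The hidden logarithms do not involve the horizon. In no game can $C(g)$ be replaced by a substantially smaller number (Proposition~\ref{prop:lower}). The theorem also allows a fixed unknown parameter, such as a transition kernel, and the reduction preserves slower rates such as $(L^\star)^{2/3}$.
\item For evolving undirected graphs, $C(g_t)$ can be replaced by the independence number $\alpha_t$ (Section~\ref{sec:graphs}). This is the modular bound requested in \cite[Section 6]{LST18}. For directed graphs, also raised there, the right horizon-free parameter is the size of the largest acyclic subgraph. A bound in terms of $\alpha_t$ holds as well, but it must depend on the horizon.
\item For $d$-dimensional linear bandits with $N$ experts we obtain the leading term $\sqrt{dL^\star\log N}$, and for semi-bandits on a ground set $\mathcal E$ we obtain $\sqrt{|\mathcal E|L^\star\log N}$ (Section~\ref{sec:linear}). For factored Markov decision processes, a short analysis of optimism on i.i.d.\ data yields an adversarial small-loss bound with no dependence on the number of states (Section~\ref{sec:mdp}).
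\end{itemize}
Our learner solves a saddle-point problem over all outcomes in each round. We make no claim of computational efficiency.

\paragraph{Our techniques.} The two settings are linked by a \emph{verification} problem. Suppose that we believe the outcomes to follow a law $\bar\nu$, whose best action has mean loss $m$. We would like to spend an extra $\eps m$ per round so that, if some action is in fact better than $m$, evidence against $\bar\nu$ arrives at a rate proportional to the improvement.

A stochastic algorithm solves this problem. If a better action exists, the algorithm finds it, and the losses it observes are too small to be explained by $\bar\nu$. We abort the run when its loss becomes too large, so we need no guarantee under $\bar\nu$ itself. A run that detects a relative improvement $\gamma$ lasts about $C/(\gamma^2m)$ rounds and costs about $C/\gamma$. Repeating it at a rate proportional to $\gamma m$ thus costs the same fraction of $m$ at every scale $\gamma$.

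A minimax argument then turns verification into a supermartingale for each expert. All of its error terms are multiplicative, and the multiplier may change from round to round. Finally, we include a second, reweighted copy of each expert. It lets the learner tune her parameters to $\sum_tC(g_t)\ell_f^t$, which she does not observe.

\subsection{Related work}

Small-loss bounds in expectation are known for bandits and semi-bandits \cite{AAGO06,Neu15,FLLST16,WL18,BS20}, contextual bandits \cite{ABL18} and linear bandits \cite{IHSY20}. High-probability bounds appear in \cite{LST18} and, for linear bandits and tabular decision processes, in \cite{LLWZ20}. For feedback graphs \cite{MS11,ACGMMS17}, the bounds of \cite{LST18} were extended to directed graphs by Lee, Luo and Zhang \cite{LLZ20}. Recently Zhang, Zhang, Luo and Mineiro \cite{ZZLM26} obtained $\Ot(\sqrt{\alpha L^\star}+\alpha)$ for a fixed graph, in expectation against an oblivious adversary and with logarithms of the horizon. Unlike ours, their algorithm is efficient and covers strongly observable graphs without self-loops.

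For worst-case regret, the link between stochastic and adversarial problems is known. The closest work is that of Foster, Rakhlin, Sekhari and Sridharan \cite{FRSS22}, who characterize adversarial regret by the decision-estimation coefficient \cite{FKQR21} of the convexified model class. Lattimore \cite{Lat22} proves a related result for partial monitoring, and unions of convex classes are treated in \cite{CR25,LWZ25}. These results bound regret in terms of the horizon.

Our verification condition is a multiplicative form of that coefficient. Lemma~\ref{lem:round} adapts exploration by optimization \cite{LS20,LG21,FRSS22}, with a posterior update as in \cite{XZ23}. Reading an algorithm as a test is the usual route to lower bounds, and versions for expected regret, including stopping arguments, appear in \cite{FGH23,GR23}. What we add is an equivalence at the scale of $L^\star$, with no residual term in the horizon, and its modular form. The weights in Section~\ref{sec:apps} resemble the reweighted inverse gaps of Foster and Krishnamurthy \cite{FK21}.

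\section{Model}

\subsection{Feedback model}

Throughout, distributions over outcomes are finitely supported and $\Theta$ is a finite set of hidden parameters. A \emph{game} $g$ consists of a finite action set $\A$, an arbitrary set of outcomes, a loss $\ell(a,x)\in[0,1]$, a signal $\Phi(a,x)$, and, for each $\theta\in\Theta$, a nonempty convex set $\M_\theta$ of outcome distributions. We put $\M=\bigcup_\theta\M_\theta$, which need not be convex. Our only assumption on the feedback is that \emph{the learner observes her own loss}: $\ell(a,x)$ is a function of $a$ and $\Phi(a,x)$.

In the usual adversarial setting $\Theta$ is a singleton and $\M$ contains all distributions. For a feedback graph, for instance, an outcome is a loss vector and the signal lists the losses of the selected arm and its neighbors. Smaller sets $\M_\theta$ describe noise or structure that the adversary does not control.

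The adversary first fixes $\theta^\star\in\Theta$. In round $t$ it announces a game $g_t$, and each expert $f$ in a finite set $\F$ recommends an action $f(t)$ of that game. The learner chooses a distribution $w^t$ over actions, and the adversary chooses $\nu_t$ in the set $\M_{\theta^\star}$ of $g_t$. Then $I(t)\sim w^t$ and $x_t\sim\nu_t$ are drawn independently, and the learner sees $\Phi(I(t),x_t)$. Games, advice and $\nu_t$ may depend on the entire past. We condition on the adversary's private randomness, after which our learner generates only finitely many histories of each length. We write $N=|\F||\Theta|$.

\subsection{Regret}

Let $\ell^t_{I(t)}$ and $\ell_f^t$ be the losses of $I(t)$ and $f(t)$ on $x_t$. After $T$ rounds, $L^\star=\min_f\sum_{t\le T}\ell^t_f$, and the regret and $\eps$-approximate regret \cite{FLLST16} against $f$ are
\[
\Reg(f)=\sum_{t\le T}\big(\ell^t_{I(t)}-\ell^t_f\big),\qquad
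\Apx(f,\eps)=\sum_{t\le T}\big((1-\eps)\ell^t_{I(t)}-\ell^t_f\big).
\]

\textbf{The stochastic problem.} Extend $\ell$ bilinearly to distributions and let $\ell^\star(\nu)=\min_a\ell(a,\nu)$. In the stochastic problem there are no experts, and one game is played $n$ times with outcomes drawn i.i.d.\ from an unknown $\nu\in\M$. With $\widehat L_n$ the total loss of the algorithm, define
\[
A_g(\eps)=\sup_{n\ge0}\ \inf_{\text{algorithms}}\ \sup_{\nu\in\M}\big\{(1-\eps)\E\widehat L_n-n\ell^\star(\nu)\big\},
\qquad C(g)=\max\Big\{1,\sup_{0<\eps<1}\eps A_g(\eps)\Big\}.
\]
We call the expression in the first pair of braces the $\eps$-approximate pseudo-regret. The algorithm may depend on $n$ and $\eps$. Since $\sqrt{CL}\le\eps L+C/(4\eps)$, a pseudo-regret bound $\E\widehat L_n-n\ell^\star(\nu)\le\sqrt{Cn\ell^\star(\nu)}+C$ with $C\ge1$ implies $C(g)\le2C$.

\subsection{Information}

Let $P_{a,\nu}$ be the law of $\Phi(a,x)$ for $x\sim\nu$. For an action $a$ and a nonnegative vector $w$, put
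\[
h_a(\nu,\bar\nu)=\sum_z\Big(\sqrt{P_{a,\nu}(z)}-\sqrt{P_{a,\bar\nu}(z)}\Big)^2,\qquad h_w=\sum_aw_ah_a.
\]
This squared Hellinger distance is jointly convex, and its square root obeys the triangle inequality. If a $[0,1]$-valued function $Z$ of the signal of $a$ has means $\mu$ and $\bar\mu$ under $\nu$ and $\bar\nu$, then
\begin{equation}\label{eq:mean}
h_a(\nu,\bar\nu)\ \ge\ (\sqrt{\bar\mu}-\sqrt\mu)^2\ \ge\ \frac{(\bar\mu-\mu)^2}{2(\bar\mu+\mu)}.
\end{equation}
The first step is the reverse triangle inequality for the vectors $\sqrt{ZP_{a,\nu}}$ and $\sqrt{ZP_{a,\bar\nu}}$.

\section{The black-box reduction to stochastic learning}

In this section we bound approximate regret. The argument passes through the following property of a single round.

\begin{definition}
A game is \emph{$(\eps,\lambda)$-verifiable} if for every outcome distribution $\bar\nu$, not necessarily in $\M$, there is a distribution $w$ over actions such that
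\begin{equation}\label{eq:ver}
(1-\eps)\,\ell(w,\bar\nu)-\ell^\star(\nu)\ \le\ \lambda\,h_w(\nu,\bar\nu)\qquad\text{for all }\nu\in\M.
\end{equation}
\end{definition}

\textbf{From stochastic learning to verification.} Let $\Gamma(\eps)=\{2^{-j}:j\ge1,\ 2^{-j}\ge\eps/4\}$.

\begin{lemma}\label{lem:ver}
For $0<\eps\le1/2$, every game $g$ is $(\eps,\lambda)$-verifiable whenever
\[
\lambda\ \ge\ \Lambda_g(\eps):=\frac{2^{18}}{\eps}\sum_{\gamma\in\Gamma(\eps)}\big(2+\gamma A_g(\gamma/32)\big).
\]
\end{lemma}
\begin{proof}
Fix $\bar\nu$, let $m=\ell^\star(\bar\nu)$, and let $a_0$ be optimal for $\bar\nu$. If $m=0$, playing $a_0$ satisfies \eqref{eq:ver}. Otherwise put $B_\gamma=A_g(\gamma/32)+2/\gamma$ and let $y^\gamma$ be the vector given by Claim~\ref{cl:test} below with $B=B_\gamma$. Consider
\[
w'=\frac{2^{10}m}{\lambda}\sum_{\gamma\in\Gamma(\eps)}\gamma\,y^\gamma .
\]
We have $\sum_\gamma\gamma B_\gamma\le2^{-18}\eps\lambda$, and $\sum_\gamma B_\gamma\le2^{-16}\lambda$ because $\gamma\ge\eps/4$. By part (i) of the claim, $w'$ has mass at most $33/64$. Let $w$ be $w'$ with the remaining mass placed on $a_0$. By part (ii), $\ell(w,\bar\nu)-m\le34\eps m/256\le\eps m/2$. Hence $(1-\eps)\ell(w,\bar\nu)\le(1-\eps/2)m$.

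If $\ell^\star(\nu)\ge(1-\eps/2)m$, the left side of \eqref{eq:ver} is not positive. Otherwise some $\gamma\in\Gamma(\eps)$ has $\gamma m<m-\ell^\star(\nu)\le2\gamma m$, and part (iii) gives $\lambda h_w(\nu,\bar\nu)\ge2\gamma m\ge m-\ell^\star(\nu)$.
\end{proof}

\begin{claim}\label{cl:test}
Let $\bar\nu$ be any distribution with $m=\ell^\star(\bar\nu)>0$. Let $0<\gamma\le1/2$, $B\ge2/\gamma$ and $n=\lceil32B/(\gamma m)\rceil$. Suppose that some $n$-round algorithm has $(\gamma/32)$-approximate pseudo-regret at most $B$ on $\M$. Then there is $y\in\mathbb R_+^{\A}$ with
\begin{enumerate}
\item[(i)] $\sum_ay_a\le33B/(\gamma m)$;
\item[(ii)] $\sum_ay_a(\ell(a,\bar\nu)-m)\le34B$;
\item[(iii)] $h_y(\nu,\bar\nu)\ge2^{-9}$ for every $\nu\in\M$ with $\ell^\star(\nu)\le(1-\gamma)m$.
\end{enumerate}
\end{claim}
\begin{proof}
Put $U=\gamma nm$. Then $32B\le U\le33B$, and $nm\ge64/\gamma^2$ gives $\sqrt{nm}\le U/8$. Extend the algorithm arbitrarily to histories that cannot occur under $\M$. The quantity $S_t=\widehat L_t-tm$ is observed. Let $\tau$ be the first time with $S_t>U$, or $n$ if there is none. Define $y_a$ as the expected number of plays of $a$ up to time $\tau$ under $\bar\nu$.

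Part (i) holds because $\tau\le n$. By optional stopping, the sum in (ii) equals $\E_{\bar\nu}S_\tau\le U+1\le34B$.

For (iii), we first note that under any i.i.d.\ law $\nu$ and any algorithm,
\begin{equation}\label{eq:dev}
\E_\nu\big(n\ell^\star(\nu)-\widehat L_n\big)_+\le\sqrt{n\ell^\star(\nu)}.
\end{equation}
This is trivial if $\ell^\star(\nu)=0$. Otherwise multiply the loss of round $t$ by $\ell^\star(\nu)/\ell(I(t),\nu)\le1$. The products lie in $[0,1]$ and have conditional mean $\ell^\star(\nu)$, so their sum has mean $n\ell^\star(\nu)$ and variance at most $n\ell^\star(\nu)$.

Let $E$ be the event $\{S_\tau\ge-U/2\}$. Outside $E$ we have $S_n<-U/2$, so \eqref{eq:dev} and Markov's inequality give $\Pr_{\bar\nu}(E)\ge3/4$.

Now take $\nu\in\M$ with $m'=\ell^\star(\nu)\le(1-\gamma)m$. Under $\nu$, the process $S'_t=\widehat L_t-tm'$ of the unstopped algorithm is a submartingale. The guarantee of the algorithm gives
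\[
\E_\nu S_n'\le\frac{nm'+B}{1-\gamma/32}-nm'\le\frac{\gamma nm}{16}+2B\le\frac U8,
\]
and together with \eqref{eq:dev} this yields $\E_\nu(S'_n)_+\le U/4$. On $E$, either $S'_\tau\ge S_\tau>U$, or $\tau=n$ and $S'_n\ge S_n+U\ge U/2$. Doob's maximal inequality therefore gives $\Pr_\nu(E)\le1/2$. The stopped run thus distinguishes $\nu$ from $\bar\nu$, and Lemma~\ref{lem:change} in the appendix gives (iii).
\end{proof}

\textbf{From verification to adversarial learning.} The learner keeps a distribution over a finite set $\I$ of \emph{hypotheses}. Hypothesis $i$ names an expert $f_i$ and a parameter $\theta_i$. In each round it also carries a weight $s_i^t\in[0,1]$, known when the round begins, as with the time selection functions of \cite{BM07}. The next lemma supplies both the action distribution and the update.

\begin{lemma}\label{lem:round}
Let a game be $(\eps,\lambda)$-verifiable with $1/\lambda\le\eps\le1/2$, and put $\eta=1/(32\lambda)$. Let $q$ be a positive distribution on $\I$ and let $\xi\in(0,1)$. Given actions $b_i$ and weights $s_i\in[0,1]$, put
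\[
r_i(a,x)=s_i\big((1-2\eps)\ell(a,x)-\ell(b_i,x)\big).
\]
Then there are a distribution $w$ over actions and, for each action $a$ and signal $z$, a distribution $Q(a,z)\ge\xi q$ on $\I$, such that for all $i\in\I$ and $\nu\in\M_{\theta_i}$,
\begin{equation}\label{eq:round}
\E_{a\sim w,\,x\sim\nu}\left[e^{\eta r_i(a,x)}\sqrt{\frac{q_i}{Q_i(a,\Phi(a,x))}}\,\right]\le\frac1{\sqrt{1-\xi}}.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Exchanging the order of play.} The pairs $(w,Q)$ form a compact space in the product topology. The left side of \eqref{eq:round} is continuous on it, since it involves finitely many coordinates. It is also convex-like: a mixture of two pairs is dominated, for all $(i,\nu)$ at once, by a single pair. To get that pair, mix the two $w$'s, average the two $Q(a,z)$'s with their conditional probabilities given $a$, and use the convexity of $u\mapsto u^{-1/2}$.

Ky Fan's theorem \cite{Fan53} allows minimum and supremum to be exchanged for a function that is continuous and convex-like on a compact space and linear in its second argument. It therefore suffices to prove \eqref{eq:round} on average over a given finitely supported prior on pairs $(i,\nu)$, with $(w,Q)$ depending on the prior. As each $\M_\theta$ is convex, we may assume that the prior draws $i\sim\pi$ and then uses a single $\nu_i\in\M_{\theta_i}$.

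\emph{The response to a prior.} Let
\[
\bar\nu=\sum_i\pi_i\nu_i,\qquad\tilde\nu=\frac{\sum_i\pi_is_i\nu_i}{\sum_i\pi_is_i},
\]
with $\tilde\nu=\bar\nu$ if the denominator vanishes. Take $w$ from \eqref{eq:ver} for the reference $\tilde\nu$. Let $Q'_i(a,z)=\pi_iP_{a,\nu_i}(z)/P_{a,\bar\nu}(z)$ be the posterior, defined arbitrarily on null signals, and let $Q=(1-\xi)Q'+\xi q$. Put
\[
X=e^{\eta r_i(a,x)},\qquad Y=\sqrt{q_i/Q'_i(a,\Phi(a,x))},\qquad H=\sum_i\pi_ih_w(\nu_i,\bar\nu).
\]
It remains to show $\E[XY]\le1$. From $(X-1)(Y-1)\le(X-1)^2+(Y-1)^2/4$ we get
\begin{equation}\label{eq:split}
XY-1\ \le\ (X^2-X)+\tfrac14(Y^2-1)+\tfrac12(Y-1).
\end{equation}

\emph{The information terms.} Condition on $a$, and let $\rho_i=1-h_a(\nu_i,\bar\nu)/2\in[0,1]$. Then $\E[Y^2\mid a]\le\sum_{i,z}q_iP_{a,\bar\nu}(z)=1$, and
\[
\E[Y\mid a]=\sum_i\sqrt{q_i\pi_i}\,\rho_i\le\frac12\sum_i(q_i+\pi_i\rho_i)=1-\frac14\sum_i\pi_ih_a(\nu_i,\bar\nu).
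\]
So the last two terms of \eqref{eq:split} have total expectation at most $-H/8$.

\emph{The regret term.} We have $e^{2u}-e^u\le u+2u^2$ for $|u|\le1/4$, and $r_i^2\le s_i(\ell(a,x)+\ell(b_i,x))$. Also $4\eta\le\eps$ gives $1-2\eps+2\eta\le(1-2\eta)(1-\eps)$. Hence
\begin{align*}
\E[X^2-X]&\le\eta(1-2\eta)\sum_i\pi_is_i\big((1-\eps)\ell(w,\nu_i)-\ell^\star(\nu_i)\big)\\
&=\eta(1-2\eta)\sum_i\pi_is_i\big((1-\eps)\ell(w,\tilde\nu)-\ell^\star(\nu_i)\big)&&\text{by linearity}\\
&\le\eta\lambda\sum_i\pi_is_i\,h_w(\nu_i,\tilde\nu)&&\text{by \eqref{eq:ver}}\\
&\le2\eta\lambda\sum_i\pi_is_i\big(h_w(\nu_i,\bar\nu)+h_w(\tilde\nu,\bar\nu)\big)&&\text{by the triangle inequality}\\
&\le4\eta\lambda H=H/8&&\text{by convexity.}
\end{align*}
Taking expectations in \eqref{eq:split} completes the proof.
\end{proof}

\begin{algorithm}[h]
\caption{Learning by verification}\label{alg}
\begin{algorithmic}[1]
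\REQUIRE Hypotheses $\I$, a positive prior $q^1$ on $\I$, a parameter $\lambda$.
\FOR{$t=1,2,\dots$}
\STATE Receive the game $g_t$, the advice $f_i(t)$, the weights $s_i^t$, and a number $\eps_t\in[1/\lambda,1/2]$ for which $g_t$ is $(\eps_t,\lambda)$-verifiable.
\STATE Take $(w^t,Q^t)$ from Lemma~\ref{lem:round} with $q=q^t$, $b_i=f_i(t)$ and $\xi=\xi_t:=(t+1)^{-2}$.
\STATE Play $I(t)\sim w^t$, observe the signal $z_t$, and set $q^{t+1}=Q^t(I(t),z_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:apx}
For every $\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm~\ref{alg} satisfies, for all $T$ and all $i$ with $\theta_i=\theta^\star$,
\[
\sum_{t\le T}s_i^t\big((1-2\eps_t)\ell^t_{I(t)}-\ell^t_{f_i}\big)\ \le\ 48\lambda\ln\frac2{q_i^1\delta}.
\]
\end{theorem}
\begin{proof}
Fix such an $i$ and call the left side $R_T$. By \eqref{eq:round},
\[
e^{\eta R_T}\sqrt{q_i^1/q_i^{T+1}}\,\prod_{t\le T}\sqrt{1-\xi_t}
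\]
is a nonnegative supermartingale starting at $1$. By Ville's inequality it never exceeds $1/(q^1_i\delta)$, except with probability $q_i^1\delta$. Since $q_i^{T+1}\le1$ and $\prod_t(1-\xi_t)\ge1/2$, this gives $\eta R_T\le\frac32\ln(2/(q_i^1\delta))$. A union bound over $i$ finishes the proof.
\end{proof}

Taking $\I=\F\times\Theta$, the uniform prior and unit weights, we obtain the reduction.

\begin{corollary}\label{cor:apx}
If $\eps\le1/2$ and $\lambda\ge\Lambda_{g_t}(\eps)$ for all $t$, then with probability at least $1-\delta$ we have $\Apx(f,2\eps)\le48\lambda\ln(2N/\delta)$ for all $f$ and $T$.
\end{corollary}

If $A_g(\eps)\le C/\eps^p$ for all $\eps$, with $C\ge1$, then $\Lambda_g(\eps)=O(C\log(1/\eps)/\eps)$ for $p=1$ and $\Lambda_g(\eps)=O_p(C/\eps^p)$ for $p>1$. These are the approximate regret bounds behind the rates $(L^\star)^{p/(p+1)}$, so all such rates are preserved.

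\section{High-probability $\sqrt{L^\star}$ bounds for changing feedback}

\subsection{The small-loss guarantee}

\begin{theorem}\label{thm:main}
There is a learner, given only $\delta$, $\F$ and $\Theta$ in advance, with the following guarantee against every adaptive adversary. With probability at least $1-\delta$, for all $T$ and all $f\in\F$,
\[
\Reg(f)=O\left(\sqrt{V_f\,\iota\log\frac{N\iota}{\delta}}+\bar C\,\iota\log\frac{N\iota}\delta\right),
\]
where $V_f=\sum_{t\le T}C(g_t)\ell_f^t$, $\bar C=\max_{t\le T}C(g_t)$ and $\iota=\log_2(4+V_f+\bar C)$. The constant is universal.
\end{theorem}
\begin{proof}
For $2^{-j}\le\eps\le1/4$, the set $\Gamma(\eps)$ has at most $j+2\le3j$ elements, and each term in the sum defining $\Lambda_g(\eps)$ is at most $34C(g)$. Thus $\Lambda_g(\eps)\le2^{25}C(g)j/\eps$. By Lemma~\ref{lem:ver}, we may apply Lemma~\ref{lem:tune} below with $c_t=2^{25}C(g_t)$ and $\psi_j=j$.
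\end{proof}

Doubling on the learner's own loss \cite{ACG02,LST18} would give a bound in terms of $\sum_tc_t\ell^t_{I(t)}$. Low regret does not relate this sum to $\sum_tc_t\ell_f^t$, because the two may incur their losses in different rounds. The weights in Theorem~\ref{thm:apx} close this gap.

\begin{lemma}\label{lem:tune}
Let $\psi_j=1$ for all $j$, or $\psi_j=j$ for all $j$. Suppose that each game $g_t$ comes with a number $c_t\ge1$ such that $g_t$ is $(c_t\psi_j2^{-j},2^j)$-verifiable whenever $c_t\psi_j2^{-j}\le1/4$. Put $V=\sum_{t\le T}c_t\ell^t_f$, $\bar c=\max_{t\le T}c_t$, $\iota=\log_2(4+V+\bar c)$ and $D=\log(N\iota/\delta)$. There is a learner that, with probability at least $1-\delta$, has
\[
\Reg(f)=O\big(\sqrt{\psi DV}+\psi D\bar c\big)\quad\text{for all $f$ and $T$,}
\]
where $\psi=1$ in the first case and $\psi=\iota$ in the second. In the first $T$ rounds she uses the hypothesis only for $j=O(\log(2\bar cT))$.
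\end{lemma}
\begin{proof}
The learner works in phases $j=1,2,\dots$. In phase $j$ she restarts Algorithm~\ref{alg} with $\lambda=2^j$ and $\eps_t=c_t\psi_j2^{-j}$. Each pair $(f,\theta)$ gives two hypotheses, one with weights $1$ and one with weights $\eps_t$, and the prior is uniform. Let $D_j=48\ln(8Nj^2/\delta)$. The phase ends (a) before a round with $\eps_t>1/4$, or (b) after the first round at which $\sum\eps_t\ell^t_{I(t)}\ge4\cdot2^jD_j$. Here and below, sums run over the phase.

Apply Theorem~\ref{thm:apx} to phase $j$ with failure probability $\delta/(2j^2)$. With probability at least $1-\delta$, at all times in all phases and for all $f$,
\[
\sum\big(\ell^t_{I(t)}-\ell^t_f\big)\le2\sum\eps_t\ell^t_{I(t)}+2^jD_j,
\qquad
\frac12\sum\eps_t\ell^t_{I(t)}-\sum\eps_t\ell^t_f\le2^jD_j.
\]
By the first inequality and rule (b), phase $j$ contributes regret at most $10\cdot2^jD_j$. Phase 1 is empty, so round $T$ lies in some phase $j+1\ge2$. As $D_{j+1}\le2D_j$, the total regret is at most $80\cdot2^jD_j$.

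If phase $j$ ended by (a), then $2^j<4\bar c\psi_j$. If it ended by (b), the second inequality gives $\psi_j2^{-j}V\ge2^jD_j$, that is, $2^jD_j\le\sqrt{\psi_jD_jV}$. In both cases $j=O(\iota)$, and the bound follows. For the last statement, (b) can occur within $T$ rounds only if $2^j\le T$.
\end{proof}

Stochastic guarantees often contain logarithms of the horizon. They can be used as well.

\begin{corollary}\label{cor:horizon}
Fix a game, $C\ge1$ and a constant $p$. Suppose that for all $n$ and $\gamma$ some algorithm has $\gamma$-approximate pseudo-regret at most $C\log^p(n+1)/\gamma$. Then for every $T$ there is a learner with regret $\Ot(\sqrt{CL^\star\log(2N/\delta)}+C\log(2N/\delta))$ with probability at least $1-\delta$, where $\Ot$ hides powers of $\log(2CT)$.
\end{corollary}
\begin{proof}
Replace $\ell$ by $(\ell+1/T)/2$. This halves the regret, turns $L^\star$ into $(L^\star+1)/2$, and preserves the stochastic guarantee. Now $m\ge1/(2T)$ in Claim~\ref{cl:test}. Run Lemma~\ref{lem:tune} with $\psi_j=j$ and $c_t=c:=KC\log_2^p(2CT)$, and take $B_\gamma=2^{-20}c/\gamma$ in the proof of Lemma~\ref{lem:ver}. Only phases $j=O(\log(2cT))$ occur, so the claim is invoked with $1/\gamma$ and $n$ polynomial in $cT$. Its hypothesis then holds if the constant $K$ is large enough.
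\end{proof}

\subsection{Optimality}

An adversary may play i.i.d.\ outcomes. By Jensen's inequality, a bound $\sqrt{CL^\star}+C$ on expected regret against the actions of $g$, with $C\ge1$, therefore forces $C\ge C(g)/2$. So for every game with $k$ actions, Theorem~\ref{thm:main} is the best bound of this form up to logarithms of $k|\Theta|/\delta$, $C(g)$ and $L^\star$. The factor $\log N$ is also needed in every game, up to a factor $\log k$.

\begin{proposition}\label{prop:lower}
Let $g$ have $k$ actions and $|\Theta|=1$. For every $J\ge1$, $\eps\in(0,1)$ and $A'<A_g(\eps)$, there are $N=k^J$ experts such that every learner has $\E[\Apx(f,\eps)]>JA'$ for some oblivious adversary and some expert $f$.
\end{proposition}
\begin{proof}
Choose $n$ such that every $n$-round algorithm has approximate pseudo-regret above $A'$ on some law in $\M$. Use $J$ blocks of length $n$, and let the experts be all action sequences that are constant on blocks. Once the laws for the first $j-1$ blocks are fixed, the learner's play in block $j$ is a randomized algorithm for the stochastic problem. Choose a law on which it exceeds $A'$. Finally let $f$ be optimal in each block.
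\end{proof}

\textbf{On observing one's own loss.} This assumption cannot be dropped. Consider guessing a bit with zero-one loss and no feedback, where a third action reveals the bit at loss $1$. Let $n\ge4$ be even and $\Theta=[n]$, and play $n$ blocks of $n$ rounds. In block $j$ let $\M_\theta$ consist of the point mass on the bit $\mathbf 1\{\theta=j\}$. One query solves each stochastic problem, so $C(g_t)=1$, and one of $n$ obvious experts has zero loss.

Now draw $\theta^\star$ uniformly. For $j\le n/2$, given $\theta^\star\ge j$ and the past, the bit in block $j$ is $1$ with probability in $[1/n,1/2]$. The learner either queries in that block or loses at least $1/n$ per round. Her expected total loss is at least $n/4$, which is polynomial in $N=n^2$.

\section{Graphs, linear losses, decision processes, and shifting comparators}\label{sec:apps}

In simple models one can check verifiability directly, which saves the factor $\iota$ in Theorem~\ref{thm:main}. Given $\eps\in(0,1)$, a reference $\bar\nu$ with $m=\ell^\star(\bar\nu)>0$, and $\nu\in\M$, write
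\[
\bar\ell_a=\ell(a,\bar\nu),\qquad\sigma_a=\bar\ell_a-(1-\eps/2)m,\qquad u_a=\bar\ell_a-\ell(a,\nu).
\]

\begin{lemma}\label{lem:design}
Suppose that for each such $\bar\nu$ there is $y\in\mathbb R_+^{\A}$ with $\sum_ay_a\sigma_a\le1$ and
\[
h_y(\nu,\bar\nu)\ge\frac1\beta\min\Big\{1,\frac{u_b^2}{\sigma_b\bar\ell_b}\Big\}\qquad\text{whenever $\nu\in\M$ and $u_b>0$.}
\]
Then the game is $(\eps,2\beta/\eps)$-verifiable.
\end{lemma}
\begin{proof}
References with $m=0$ are trivial, as before. Since $\sigma_a\ge\eps m/2$, the vector $\eps my/2$ has mass at most $1$. Put the remaining mass on an optimal action for $\bar\nu$ to obtain $w$. Then $\ell(w,\bar\nu)\le(1+\eps/2)m$, so the left side of \eqref{eq:ver} is at most $v=(1-\eps/2)m-\ell(b,\nu)$, where $b$ is optimal for $\nu$. We may assume $v>0$. Then $v\le m$, $u_b=v+\sigma_b$ and $\bar\ell_b\le m+\sigma_b$, whence
\[
\frac{u_b^2}{\sigma_b\bar\ell_b}\ge\frac{v+\sigma_b}{m+\sigma_b}\ge\frac vm.
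\]
So $h_w(\nu,\bar\nu)\ge\eps v/(2\beta)$.
\end{proof}

In the next two subsections $|\Theta|=1$. We apply Lemma~\ref{lem:tune} with $\psi_j=1$ and $c_t=2\beta$, and $D$ denotes its factor $\log(N\iota/\delta)$.

\subsection{Feedback graphs}\label{sec:graphs}

Let $G^t$ be a directed graph with all self-loops, where playing an arm reveals the losses of its out-neighbors. Let $\alpha_t$ be its independence number. Let $\mas(G^t)$ be the size of the largest set of arms that induces no cycle other than self-loops. For undirected graphs $\mas(G^t)=\alpha_t$.

\begin{theorem}\label{thm:graph}
There is a learner that, with probability at least $1-\delta$, for all $T$ and $f$, has
\[
\Reg(f)=O\Bigg(\sqrt{D\sum_{t\le T}\mas(G^t)\,\ell^t_f}+D\max_{t\le T}\mas(G^t)\Bigg).
\]
For a given horizon $T$ and at most $k$ arms, $\mas(G^t)$ may be replaced by $\alpha_t\log(2kT)$.
\end{theorem}
\begin{proof}
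Scan the arms in increasing order of $\bar\ell_a$, and add an arm to a set $S$ if no arm already in $S$ observes it. No edge leads from an earlier member of $S$ to a later one, so $|S|\le\mas(G^t)$. Let $y_a=1/(|S|\sigma_a)$ on $S$ and $y_a=0$ elsewhere. Every arm $b$ is observed by some $a\in S$ with $\sigma_a\le\sigma_b$. If $u_b>0$, then \eqref{eq:mean} gives $h_a\ge u_b^2/(4\bar\ell_b)$. So Lemma~\ref{lem:design} applies with $\beta=4\,\mas(G^t)$.

For the second statement, shift the losses as in Corollary~\ref{cor:horizon}; the effect is absorbed by the additive term. Then $\sigma_a\in[\eps/(4T),1]$, and only values $\eps\ge1/\mathrm{poly}(kT)$ are used. Split the arms into $J=O(\log(2kT))$ bands on which $\sigma_a$ varies by at most a factor $2$. By the Motzkin--Straus theorem \cite{MS65}, two independent draws from any distribution on arms are equal or adjacent with probability at least $1/\alpha_t$. Hence the first observes the second with probability at least $1/(2\alpha_t)$. By the minimax theorem, each band carries a distribution $\mu$ that observes every arm of the band with this probability. Taking $y_a=\mu_a/(J\sigma_a)$ gives $\beta=16\alpha_tJ$.
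\end{proof}

The next result shows that $\mas$ is the right parameter when the horizon may not appear. A transitive tournament has $\alpha=1$ and $\mas=k$, so a horizon-free bound in $\alpha$ and $\log k$, as proved in \cite{LST18} for undirected graphs, is impossible for directed ones.

\begin{proposition}
If $r=\mas(G)\ge24$ and $T\ge r2^r$, then every learner has expected loss at least $r/24$ on some i.i.d.\ instance with $L^\star=0$.
\end{proposition}
\begin{proof}
Choose arms $a_1,\dots,a_r$ such that $a_i$ does not observe $a_j$ for $j>i$. In a reference environment, $a_i$ has independent Bernoulli losses of mean $p_i=2^{i-r-1}$, and all other arms have loss $1$. Let $\tau\le T$ be the first time at which the means of the played arms sum to at least $r/8$. Let $O_j$ count the observations of $a_j$ up to $\tau$. In any round, the means of the observed arms $a_j$ sum to at most twice the mean of the played arm. So $\sum_jp_jO_j\le2(r/8+1)$, and some $j$ has $\E[p_jO_j]\le1/3$.

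With probability at least $2/3$ the learner therefore sees no positive loss of $a_j$ up to $\tau$. On that event she behaves identically up to $\tau$ if all losses of $a_j$ are set to zero. In this modified environment $L^\star=0$, and her expected loss is at least $\frac23\cdot\frac r8-\frac13\ge\frac r{24}$.
\end{proof}

\subsection{Linear bandits and combinatorial semi-bandits}\label{sec:linear}

In a linear bandit game the actions are vectors in $\mathbb R^{d_t}$, an outcome is a vector $x$ with $\ell(a,x)=\langle a,x\rangle\in[0,1]$ for all actions, and only the incurred loss is observed. In a semi-bandit game the actions are subsets of $\mathcal E$, an outcome is $x\in[0,1]^{\mathcal E}$, and action $a$ loses $\sum_{e\in a}x_e$ and observes each of these terms. The action sets may change with $t$.

\begin{theorem}\label{thm:linear}
There are learners that, with probability at least $1-\delta$, for all $T$ and $f$, have
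\begin{align*}
\Reg(f)&=O\Big(\sqrt{D\textstyle\sum_td_t\ell^t_f}+D\max_td_t\Big)&&\text{for linear bandits,}\\
\Reg(f)&=O\Big(\sqrt{D|\mathcal E|\textstyle\sum_t\ell^t_f}+D|\mathcal E|\Big)&&\text{for semi-bandits.}
\end{align*}
\end{theorem}
\begin{proof}
\emph{Linear bandits.} The Kiefer--Wolfowitz theorem \cite{KW60} says that every finite subset of $\mathbb R^d$ carries a distribution under which each linear function has mean square at least $1/d$ times its largest square on the set. Apply it to the vectors $a/\sqrt{\sigma_a\bar\ell_a}$ to get $\mu$, and let $y_a=\mu_a/\sigma_a$. The function $a\mapsto u_a$ is linear. Let $\rho=\max_a|u_a|/\sqrt{\sigma_a\bar\ell_a}$. Since $\sigma_a\le\bar\ell_a$, we have $\ell(a,\nu)\le(1+\rho)\bar\ell_a$, and \eqref{eq:mean} gives
\[
h_y\ge\frac1{2(2+\rho)}\sum_a\mu_a\frac{u_a^2}{\sigma_a\bar\ell_a}\ge\frac{\rho^2}{2d(2+\rho)}\ge\frac{\min\{1,\rho^2\}}{6d}.
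\]
Thus $\beta=6d$.

\emph{Semi-bandits.} Divide the losses of actions by $|\mathcal E|$, and ignore elements that lie in no action. Let $y\ge0$ maximize $\sum_e\log Y_e$, where $Y_e=\sum_{a\ni e}y_a$, subject to $\sum_ay_a\sigma_a\le1$. First-order optimality gives $\sum_{e\in b}1/Y_e\le|\mathcal E|\sigma_b$ for every action $b$. Let $\bar\mu_e$ and $\mu_e$ be the means of $x_e$ under $\bar\nu$ and $\nu$. By \eqref{eq:mean}, $\bar\mu_e-\mu_e\le2\sqrt{\bar\mu_eh_y/Y_e}$. Summing over $e\in b$ and using Cauchy--Schwarz,
\[
|\mathcal E|\,u_b\le2\sqrt{h_y}\,\sqrt{|\mathcal E|\bar\ell_b}\,\sqrt{|\mathcal E|\sigma_b}.
\]
Thus $\beta=4$. Undoing the scaling gives the stated bound.
\end{proof}

Taking the experts to be a $1/T$-net of a compact action set in $\mathbb R^d$ gives regret $\Ot(d\sqrt{L^\star}+d^2)$ with high probability. This rate was known in expectation \cite{IHSY20}, while the efficient high-probability algorithm of \cite{LLWZ20} has a larger power of $d$. For semi-bandits with actions of size at most $M$ as comparators, the leading term is $\Ot(\sqrt{M|\mathcal E|L^\star})$, a factor $\sqrt M$ below the high-probability bound of \cite{LST18}.

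\subsection{Factored decision processes with unknown transitions}\label{sec:mdp}

Here we use the black box itself, together with a hidden parameter. There are $R$ \emph{cells}, and cell $r$ has a fixed unknown distribution $p_r$ on $W$ symbols. In each episode the adversary chooses cell losses in $[0,1]$, and each cell independently draws a symbol. A policy visits at most $M$ distinct cells, choosing each as a function of the symbols seen so far. It observes their symbols and losses, and pays the sum of these losses divided by $M$.

A finite-horizon factored Markov decision process has this form, with one cell for each step and each row of a transition or loss table. Its number of states can be exponentially larger than $R$. To our knowledge, no adversarial small-loss bound polynomial in $R$ was known.

\begin{theorem}
For a finite policy set $\Pi$ and a horizon $T$, regret $\Ot(\sqrt{KL^\star}+K)$ with $K=RW(RW+\log|\Pi|)$ is attainable with probability at least $1-\delta$. Here $\Ot$ hides powers of $\log(2RWT/\delta)$.
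\end{theorem}
\begin{proof}
Let $\Theta$ be a grid that approximates every $p_r$ within total variation $\delta/(2RT)$, so that $\log|\Theta|=\Ot(RW)$. By coupling all draws, at a cost $\delta/2$ in probability, we may assume that the true $(p_r)$ lies in $\Theta$. Let $\M_\theta$ contain the laws under which the symbols follow $\theta$ and the loss vector is independent of them. This set is convex. By Corollary~\ref{cor:horizon} it remains to solve the stochastic problem with $C=\Ot(RW)$. We use optimism, with an analysis in the style of \cite{WZWKS23}.

At each visit to a cell, record its symbol and a random bit whose mean is the observed loss. The records of cell $r$ are i.i.d.\ with some law $q_r$ on $2W$ values. By the method of types, with probability $1-1/n$, for all $r$ and $j\le n$ the empirical law of the first $j$ records is within squared Hellinger distance $\beta/j$ of $q_r$, where $\beta=O(W\log(2Rn))$.

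In each episode, choose a policy $a_t$ and laws $(q^t_r)$ in these confidence sets so as to minimize the expected sum of the visited bits, divided by $M$, when records are drawn independently. For the true laws this expectation is $\ell(a_t,\nu)$. On the good event the minimum is at most $\ell^\star(\nu)$.

Let $H_t$ be the squared Hellinger distance between the record sequences of $a_t$ under $(q_r)$ and $(q_r^t)$. The squared Hellinger distance between two processes is at most a universal constant times the expected sum, under either process, of the distances between their one-step conditional laws \cite{Jay09,FHQR24}. So on the good event
\[
H_t\le O(\beta)\sum_r\frac{\Pr(a_t\text{ visits }r)}{\max\{1,n_r^t\}},
\]
where $n_r^t$ counts earlier visits. Summed over $t\le n$, the right side has expectation $O(\beta R\log(2n))$. By the first inequality of \eqref{eq:mean},
\[
\ell(a_t,\nu)-\ell^\star(\nu)\le2\sqrt{\ell(a_t,\nu)H_t}\le\gamma\,\ell(a_t,\nu)+H_t/\gamma.
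\]
The bad event contributes at most $1$. So the $\gamma$-approximate pseudo-regret is $O(RW\log^2(2Rn)/\gamma)$, as required.
\end{proof}

\subsection{Shifting comparators}

Fix a game with $k$ actions and $|\Theta|=1$, and let $\F$ contain all action sequences of length $T$. If $f$ changes its action $K(f)$ times, give it prior mass at least $(kT)^{-K(f)-1}$; these numbers sum to at most $1$. If the game is $(\eps,\lambda)$-verifiable with $1/\lambda\le\eps\le1/2$, Theorem~\ref{thm:apx} gives, with probability at least $1-\delta$ and for all $f$,
\[
\Apx(f,2\eps)=O\big(\lambda\,(K(f)+1)\log(2kT/\delta)\big).
\]
Here $\lambda=O(\alpha/\eps)$ for undirected graphs, $\lambda=O(d/\eps)$ for linear bandits, and $\lambda=O(C(g)\log(1/\eps)/\eps)$ in general. The black-box bound of \cite{LST18} scales as $1/\eps^2$. Low approximate regret against shifting comparators is the property behind efficiency guarantees for games with dynamic population \cite{LSyT16,FLLST16}. It is thus attainable, with this dependence on $\eps$, even in routing games where players see only their end-to-end delay.

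\section{Conclusions}

When the learner sees her own loss, the existence and size of small-loss bounds are decided by the i.i.d.\ version of the problem. Adaptive adversaries, high-probability guarantees, expert advice and changing feedback together cost only logarithmic factors. Three questions remain.
\begin{itemize}
\item \emph{\textbf{Efficiency:}} Lemma~\ref{lem:round} ranges over all outcomes. For which feedback models does an efficient stochastic algorithm yield an efficient adversarial one?
\item \emph{\textbf{The remaining logarithms:}} The general reduction loses a factor $\log(1/\eps)$ that the direct arguments of Section~\ref{sec:apps} avoid. We have not determined whether it is necessary.
\item \emph{\textbf{An unknown number of shifts:}} Our shifting bound is for approximate regret. Tuning it to $\sqrt{K(f)L^\star}$ requires knowing $K(f)$, so the corresponding question of \cite{LST18} is not addressed here.
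\end{itemize}

\appendix
\section{Supplementary material for Section 3}

We prove the standard change-of-measure bound used in Claim~\ref{cl:test}. It needs no assumption on likelihood ratios.

\begin{lemma}\label{lem:change}
Suppose that a procedure plays against i.i.d.\ outcomes until a bounded stopping time $\tau$, and that $E$ is an event determined by its transcript. If $\Pr_{\bar\nu}(E)\ge3/4$ and $\Pr_\nu(E)\le1/2$, then $\E_{\bar\nu}\sum_{t\le\tau}h_{I(t)}(\nu,\bar\nu)\ge2^{-9}$.
\end{lemma}
\begin{proof}
Cut the procedure just before a play that would take the running sum of $h_{I(t)}(\nu,\bar\nu)$ above $1/64$. Fix its internal randomness, so that it is a decision tree. The affinity of two laws $P,\bar P$ is $\sum_z\sqrt{P(z)\bar P(z)}$, and one play of $a$ has affinity $1-h_a/2$. By backward induction, a subtree with remaining budget $b$ has affinity at least $1-b/2$, because
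\[
(1-h_a/2)\big(1-(b-h_a)/2\big)\ge1-b/2.
\]
So the two laws of the cut transcript have affinity $\rho\ge1-1/128$, and total variation distance at most $\sqrt{1-\rho^2}\le1/8$. The latter bound survives averaging over the internal randomness.

The event that $E$ occurs and no cut is made is determined by the cut transcript. Therefore $1/2\ge3/4-\Pr_{\bar\nu}(\text{cut})-1/8$. Under $\bar\nu$ the sum thus exceeds $1/64$ with probability at least $1/8$.
\end{proof}

\end{document}
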